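\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\dd}{\,{\rm d}}

\begin{document}

\title{Occupation times for the finite buffer fluid queue\\ beyond phase-type input}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We consider the time that the workload of a queue with buffer size $K$ spends in $[0,\tau]$, $\tau<K$, during a finite period. Starreveld, Bekker and Mandjes found its double transform for phase-type ON-times and exponential OFF-times. For any Markov additive input, including general ON- and OFF-times, we write this transform as a positive, geometrically convergent series whose terms involve only the unreflected input, stopped on leaving an interval. For every L\'evy input and initial workload $\tau$, the series yields a factorization of Wiener--Hopf type. For initial workload $\tau$ we also give explicit transforms in two cases. The first is a source with arbitrary ON-periods and finitely many exponential OFF-phases, started in an OFF-phase; here we determine the joint transform of consecutive periods below and above $\tau$ as well. The second is irreducible finite-state Markov additive input without negative jumps or nondecreasing states.
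\end{abstract}

\section{Introduction}

Exact time-dependent results for queues with a finite buffer usually rest on special features of the input, such as phase-type distributions or the absence of jumps in one direction. We ask what can be said without these features. Let $\{Q(t)\}_{t\ge0}$ be the workload in a buffer of size $K>0$, and fix $0\le\tau<K$. Our subject is the \emph{occupation time}
\begin{equation}
\alpha(t):=\int_0^t 1_{\{Q(s)\le\tau\}}\dd s .
\end{equation}
It measures how well a workload target is met over a reporting period of length $t$. The stationary workload distribution gives its long-run average, but not its fluctuations.

Starreveld, Bekker and Mandjes \cite{SBM} studied $\alpha(t)$ for a fluid source with phase-type ON-times and exponential OFF-times. Their main result \cite[Thm.~3.2]{SBM} is the joint transform of a period $D$ below $\tau$ and the following period $U$ above $\tau$. It is expressed through the roots of a characteristic equation, and a renewal argument turns it into the double transform of $\alpha(\cdot)$.

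Related work falls into three groups. For finite buffer fluid queues, passage times are treated in \cite{Bean} for finite-state sources, and the busy period in \cite{Dube} for general ON-times and exponential OFF-times. For spectrally one-sided processes, occupation times are known with absorbing barriers or one reflecting barrier \cite{LRZ,LP,Star,CKLP}; for L\'evy processes with two-sided jumps and no barriers see \cite{Wu}. For one-sided Markov additive input with two reflecting barriers, the workload at an exponential time is found in \cite{Iva} and, most recently, in \cite{MRS}. The latter paper also covers the idle time for Markov-modulated compound Poisson input, which corresponds to $\tau=0$.

We extend \cite{SBM} in three ways.
\begin{itemize}
\item[$\circ$] For Markov additive input with an arbitrary background space, Theorem~\ref{th:dual} removes both reflecting barriers from the problem. It allows general ON- and OFF-times, jumps in both directions, any initial workload and several levels at once.
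\item[$\circ$] Theorem~\ref{th:DU} gives the joint transform of $(D,U)$ explicitly for arbitrary ON-periods and finitely many exponential OFF-phases. It covers the model of \cite{SBM} and requires no roots.
\item[$\circ$] For every L\'evy input and $Q(0)=\tau$, Theorem~\ref{th:levy} splits an exponential variable into two independent summands: the occupation time of the queue, and that of the free input stopped on leaving an interval. Theorem~\ref{th:map} gives an explicit matrix formula for irreducible finite-state input without negative jumps or nondecreasing states.
\end{itemize}
Outside the two explicit cases, our result is an exact reduction to a two-sided exit problem, which we do not solve in closed form.

Several ingredients are borrowed. The duality between reflection and absorption is classical for the workload at a single time, and goes back to Lindley and Siegmund; see \cite{Sieg,AAGP}. To our knowledge its extension to occupation times for general input is new. The proof ranks points in space and time, in the spirit of Sparre Andersen \cite{SA} and of the uniform law for bridges \cite{Knight}, and uses Poisson observation as in \cite{AIZ}. The closest reciprocal identities we know concern persistence probabilities of autoregressive sequences \cite[Thm.~3]{ABRS} and diffusions, where one can combine the formulas of \cite{Wat} with Krein's dual strings. The Volterra equation behind Theorem~\ref{th:DU} follows the classical treatment of finite dams \cite{Tak}.

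Section~\ref{sec:model} sets up the models and the tools. Section~\ref{sec:res} contains the results and their proofs, and Section~\ref{sec:num} explains how to evaluate the formulas.

\section{Model description and preliminaries}\label{sec:model}

The queue is fed by a net input process $X(\cdot)$ with c\`adl\`ag paths and $X(0)=0$, and any excess over $K$ is discarded. We write $X(s,t):=X(t)-X(s)$.

\subsection{Preliminaries}

\paragraph{Two-sided reflection}
Let $Q_{s,x}(t)$ be the workload at time $t$ if it equals $x\in[0,K]$ at time $s\le t$. Thus $Q_{s,x}(t)=x+X(s,t)+L(t)-\bar L(t)\in[0,K]$, where $L$ and $\bar L$ are nondecreasing, vanish at $s$, and increase only when the workload is $0$ and $K$, respectively. This Skorokhod problem has a unique solution. Its explicit form (see \cite{KLRS}; we apply \cite[Thm.~2.6]{BKR} to $K-Q$) is
\begin{equation}\label{eq:skor}
Q_{s,x}(t)=\max\Big\{\big(x+X(s,t)\big)\wedge\beta(s,t),\ \sup_{s\le v\le t}\big[X(v,t)\wedge\beta(v,t)\big]\Big\},
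\end{equation}
where $\beta(v,t):=K+\inf_{v\le u\le t}X(u,t)$. This formula and uniqueness show that
\begin{equation}\label{eq:flow}
x\mapsto Q_{s,x}(t)\text{ is nondecreasing},\qquad Q_{s,x}(u)=Q_{t,Q_{s,x}(t)}(u)\quad(s\le t\le u).
\end{equation}

\paragraph{The backward path}
For $y<K$, follow the unreflected path through $(t,y)$ backward in time, and stop it when it leaves $[0,K)$. Precisely, for $s\le t$ put
\[
Y_{t,y}(s):=\begin{cases}
-\infty&\text{if }X(v,t)>y\text{ and }\beta(v,t)>y\text{ for some }v\in[s,t],\\
+\infty&\text{if there is no such $v$ and }\beta(s,t)\le y,\\
y-X(s,t)&\text{otherwise.}
\end{cases}
\]
Here $\beta(v,t)>y$ means that $\sup_{v\le u\le t}(y-X(u,t))<K$. For $y<0$ we have $Y_{t,y}\equiv-\infty$. Reading off from \eqref{eq:skor} when the maximum exceeds $y$ gives the Lindley--Siegmund duality
\begin{equation}\label{eq:LS}
Q_{s,x}(t)>y\iff x>Y_{t,y}(s).
\end{equation}

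\paragraph{The Mecke formula}
If $\Pi$ is a Poisson process with finite diffuse intensity $\mu$ and $f\ge0$ is measurable, then \cite[Ch.~4]{Last}
\begin{equation}\label{eq:mecke}
\E\sum_{c_1,\dots,c_n\in\Pi\text{ distinct}}f\big(c_1,\dots,c_n,\Pi\setminus\{c_1,\dots,c_n\}\big)=\int\E f(c_1,\dots,c_n,\Pi)\,\mu({\rm d}c_1)\cdots\mu({\rm d}c_n).
\end{equation}

\paragraph{Scale matrices}
The following facts are used only for Theorem~\ref{th:map}. Let $(S,J)$ be a Markov additive process with a finite irreducible background chain, no positive jumps, and no state in which $S$ is nonincreasing. Define $F$ by $\E_i[e^{z(S(t)-S(0))};J(t)=j]=(e^{tF(z)})_{ij}$. For $s\ge0$, the scale matrix $W_s$ is the continuous function on $[0,\infty)$ whose Laplace transform is $(F(z)-sI)^{-1}$ for large $z$.

Let $\omega\ge0$ be bounded and measurable. The equation
\begin{equation}\label{eq:omega}
\W(x,y)=W_s(x-y)+\int_y^xW_s(x-v)\,(\omega(v)-s)\,\W(v,y)\dd v,\qquad x\ge y,
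\end{equation}
has a unique locally bounded solution, which does not depend on $s\ge0$. Put $\W(x,y)=0$ for $x<y$. Start $S$ at $x\in(0,K)$, kill it at rate $\omega(S(t))$, and stop it when it leaves $[0,K)$. By \cite[Eq.~(3.7), Thms.~3.1(i) and 3.2(i)]{CKLP}, $\W(K,0)$ is invertible, and the probability of exit at $K$ and the potential density at $y$ are, respectively,
\begin{equation}\label{eq:exit}
\W(x,0)\W(K,0)^{-1}\qquad\text{and}\qquad \W(x,0)\W(K,0)^{-1}\W(K,y)-\W(x,y).
\end{equation}
Rows refer to the initial background state and columns to the final one.

\subsection{Fluid models with two reflecting barriers}\label{sub:models}

\paragraph{General input}
Let $J(\cdot)$ be a jointly measurable background process with values in an arbitrary measurable space $E$. Let $(\Pb_i)_{i\in E}$ be a measurable family of laws with $J(0)=i$ under $\Pb_i$. We call $(X,J)$ \emph{Markov additive} if, given the history up to any fixed time $s$, the process $(X(s,s+\cdot),J(s+\cdot))$ has law $\Pb_{J(s)}$.

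This includes every L\'evy process and every finite-state fluid source. It also includes ON-OFF sources with i.i.d.\ cycles of arbitrary law, where $J(t)$ records the history of the current cycle. We impose no moment conditions. The resolvent of $J$ is $R_sf(i):=\int_0^\infty e^{-st}\E_if(J(t))\dd t$.

\paragraph{Markovian OFF-times}
In this model there are $m$ OFF-phases. In phase $i$ the net input decreases at rate $r_i>0$ for an exponential time with parameter $\lambda_i>0$. Then an ON-period and the next phase are drawn from an arbitrary joint law that depends only on $i$.

An ON-period consists of a duration $\zeta\in[0,\infty)$ and a nondecreasing right-continuous function $A:[0,\zeta]\to[0,\infty)$, the net input since the period began. We put
\[
B:=A(\zeta),\qquad \kappa(y):=\inf\{u:A(u)>y\}\quad(0\le y<B).
\]
A period with $\zeta=0$ is a jump, and one with $\zeta=B=0$ is a change of phase, so phase-type OFF-times are allowed. In \cite{SBM}, $m=1$ and $A$ is the integral of the input rate along a finite absorbing Markov chain.

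Let $\Delta_r:={\rm diag}(r_i)$ and $\Delta_\lambda:={\rm diag}(\lambda_i)$. For a matrix-valued function $\Xi$ of the ON-period, $\langle\Xi\rangle$ denotes the matrix with entries $\lambda_i\,\E[\Xi_{j,k}]$ in position $(i,k)$, where the ON-period and the next phase $j$ are drawn following phase $i$. Scalars are read as multiples of $I$. For $m=1$ this is just $\langle\Xi\rangle=\lambda\,\E\,\Xi$.

\section{Results}\label{sec:res}

\subsection{The general Markov additive process}

Fix $q>0$, levels $\tau_1,\dots,\tau_d\in[0,K)$ and weights $\gamma_1,\dots,\gamma_d>0$ with sum $\theta$. Put
\[
w(y):=\sum_{k}\gamma_k1_{\{y\le\tau_k\}},\qquad \hat w(y):=\sum_{k}\gamma_k1_{\{y<\tau_k\}}.
\]
For $x\in[0,K]$ and $z<K$, define two positive operators on the bounded measurable functions on $E$:
\begin{align*}
\Phi(x,z)f(i)&:=\int_0^\infty e^{-qt}\,\E_i\Big[e^{-\int_0^tw(Q_{0,x}(u))\dd u}\,1_{\{Q_{0,x}(t)>z\}}f(J(t))\Big]\dd t,\\
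M(x,z)f(i)&:=\int_0^\infty e^{-qt}\,\E_i\Big[e^{-\int_0^t\hat w(Y_{t,z}(u))\dd u}\,1_{\{Y_{t,z}(0)<x\}}f(J(t))\Big]\dd t.
\end{align*}
The operator $\Phi$ describes the $d$ occupation times jointly with the final state. The operator $M$ involves no reflection. For $z<0$ we have $M(x,z)=R_{q+\theta}$; if also $d=1$ and $\tau_1=\tau$, then $\Phi(x,z)1$ is the double transform $\int_0^\infty e^{-qt}\,\E e^{-\theta\alpha(t)}\dd t$.

\begin{theorem}\label{th:dual}
For every Markov additive input, $x\in[0,K]$ and $z<K$,
\begin{equation}\label{eq:series}
\Phi(x,z)=\sum_{n=0}^\infty\ \sum_{k_1,\dots,k_n=1}^d\gamma_{k_1}\cdots\gamma_{k_n}\,M(x,\tau_{k_1})M(\tau_{k_1},\tau_{k_2})\cdots M(\tau_{k_n},z),
\end{equation}
where the term $n=0$ is $M(x,z)$. In the supremum norm, the sum of the terms with $n\ge N$ is at most $q^{-1}\big(\theta/(q+\theta)\big)^N$. In particular,
\begin{equation}\label{eq:linear}
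\Phi(x,z)=M(x,z)+\sum_{k=1}^d\gamma_k\,M(x,\tau_k)\,\Phi(\tau_k,z).
\end{equation}
\end{theorem}

As the weights tend to zero, \eqref{eq:linear} reduces to the classical duality \eqref{eq:LS}. The error bound depends neither on the input nor on $K$.

\begin{proof}
In the first two steps the path $X(\cdot)$ is fixed.

$\circ$ \emph{An ordering of points.} Consider finitely many points (time, level) with distinct times, whose levels lie in $[0,K]$ except possibly that of the latest point. For $c=(s,y)$ and $c'=(s',y')$ with $s<s'$, write $c\succ c'$ if $Q_{s,y}(s')>y'$, and $c'\succ c$ otherwise. We read $\succ$ as `above'.

Let $c''=(s'',y'')$ with $s''>s'$. By \eqref{eq:flow},
\begin{align*}
c\succ c'\succ c''&\ \Longrightarrow\ Q_{s,y}(s'')\ge Q_{s',y'}(s'')>y''\ \Longrightarrow\ c\succ c'',\\
c''\succ c'\succ c&\ \Longrightarrow\ Q_{s,y}(s'')\le Q_{s',y'}(s'')\le y''\ \Longrightarrow\ c''\succ c.
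\end{align*}
This excludes both possible cycles on three points, so $\succ$ is a total order.

$\circ$ \emph{A pathwise expansion.} Fix $t>0$, and put $a=(0,x)$ and $b=(t,z)$. Let $\Pi$ be a Poisson process on $(0,t)\times[0,K)$ with intensity $\mu({\rm d}s,{\rm d}y)={\rm d}s\sum_k\gamma_k\delta_{\tau_k}({\rm d}y)$. Its points almost surely have distinct times. Let $\mathcal A$ be the event that $a$ is above every point of $\Pi\cup\{b\}$. A point $(u,\tau_k)$ is above $a$ exactly when $Q_{0,x}(u)\le\tau_k$, so
\[
\Pb(\mathcal A)=e^{-\int_0^tw(Q_{0,x}(u))\dd u}\,1_{\{Q_{0,x}(t)>z\}}.
\]

Call a point of $\Pi$ a \emph{record} if it is above all later points of $\Pi\cup\{b\}$. Take $c_1,\dots,c_n\in\Pi$ in time order, and put $c_0=a$ and $c_{n+1}=b$. We claim that $\mathcal A$ occurs with records exactly $c_1,\dots,c_n$ if and only if, for $j=1,\dots,n+1$,
\begin{equation}\label{eq:rec}
c_{j-1}\succ c_j,\quad\text{and $c_j$ is above every point of $\Pi$ strictly between $c_{j-1}$ and $c_j$ in time.}
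\end{equation}
If \eqref{eq:rec} holds, transitivity puts each of $c_0,\dots,c_n$ above all later points. Every other point of $\Pi$ is below a later one, and so is not a record.

Conversely, suppose that $\mathcal A$ occurs with these records. Then $c_0\succ c_1\succ\dots\succ c_{n+1}$. The highest of the points later than $c_{j-1}$ is a record or is $b$, so it must be $c_j$. This proves the claim.

For $c=(s,y)$ and $c'=(s',y')$ with $s<s'$, put
\[
\chi(c,c'):=1_{\{Y_{s',y'}(s)<y\}}\exp\Big(-\int_s^{s'}\hat w(Y_{s',y'}(u))\dd u\Big).
\]
By \eqref{eq:LS}, the indicator is that of $c\succ c'$. Again by \eqref{eq:LS}, the exponential is the probability that $\Pi$ has no point above $c'$ with time in $(s,s')$. Disjoint time intervals carry independent parts of $\Pi$. Hence \eqref{eq:mecke} shows that the probability of $\mathcal A$ with exactly $n$ records is
\[
p_n(t)=\int\chi(a,c_1)\chi(c_1,c_2)\cdots\chi(c_n,b)\,\mu({\rm d}c_1)\cdots\mu({\rm d}c_n),
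\]
where the integral runs over time-ordered points. There are at most $|\Pi|$ records, so
\begin{equation}\label{eq:path}
e^{-\int_0^tw(Q_{0,x}(u))\dd u}\,1_{\{Q_{0,x}(t)>z\}}=\sum_{n\ge0}p_n(t),\qquad \sum_{n\ge N}p_n(t)\le\sum_{n\ge N}e^{-\theta t}\frac{(\theta t)^n}{n!}.
\end{equation}

$\circ$ \emph{Taking transforms.} The factor $\chi(c,c')$ is a function of $y$, $y'$, $s'-s$ and the path $X(s,s+\cdot)$ on $[0,s'-s]$. Multiply the identity in \eqref{eq:path} by $e^{-qt}f(J(t))$ with $f\ge0$, take expectations, and integrate over $t$. Apply the Markov additive property at the times of $c_n,\dots,c_1$, and use the $n+1$ gaps between successive times as integration variables. By Tonelli's theorem, $p_n$ gives the $n$-th term of \eqref{eq:series}.

The upper bound in \eqref{eq:path} has Laplace transform $q^{-1}(\theta/(q+\theta))^N$. Splitting off the first factor in \eqref{eq:series} gives \eqref{eq:linear}.
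\end{proof}

\begin{remark}
Suppose that $(X,J)$ has a version on the whole time axis in which $J$ and the increments of $X$ are jointly stationary, with $J(0)\sim\pi$. Shifting time by $-t$ gives, for bounded $f$ and $g$,
\begin{equation}\label{eq:rev}
\int g\cdot M(x,z)f\dd\pi=\E_\pi\Big[f(J(0))\int_0^\infty e^{-qt-\int_{-t}^0\hat w(Y_{0,z}(u))\dd u}\,1_{\{Y_{0,z}(-t)<x\}}\,g(J(-t))\dd t\Big].
\end{equation}
So $M$ is a functional of the reversed background process and of one reversed input path, followed only until its exit time.
\end{remark}

For general ON- and OFF-times, the ordering gives a scalar identity if the buffer is inspected once per cycle. Let the input consist of i.i.d.\ cycles that start at $0=t_0<t_1<\cdots$, and put
\[
\nu_n:=\#\{1\le j\le n:Q_{0,\tau}(t_j)\le\tau\},\qquad \hat\nu_n:=\#\{0\le j<n:Y_{t_n,\tau}(t_j)<\tau\}.
\]
If a cycle is an ON-period followed by an independent OFF-period, the $Q(t_j)$ are the waiting times in a GI/G/1 queue with workload capacity $K$. Then $\nu_n$ counts the customers who wait at most $\tau$.

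\begin{corollary}
For i.i.d.\ cycles of arbitrary law, $n\ge0$ and $z\in\mathbb C$,
\[
\sum_{j=0}^n\E z^{\hat\nu_j}\,\E z^{\nu_{n-j}}=1+z+\dots+z^n .
\]
\end{corollary}

\begin{proof}
Order the points $(t_0,\tau),\dots,(t_n,\tau)$ by $\succ$. As $j$ varies, the number of points above $(t_j,\tau)$ takes each value $0,\dots,n$ once. By \eqref{eq:LS}, the earlier points contribute $\hat\nu_j$ to this number. The later points contribute an independent copy of $\nu_{n-j}$. Raise $z$ to this number, sum over $j$ and take expectations.
\end{proof}

\subsection{The fluid queue with general ON-times}

Consider the model with Markovian OFF-times, started at level $\tau$ in OFF-phase $i$. Let
\[
D:=\inf\{t:Q(t)>\tau\},\qquad D+U:=\inf\{t>D:Q(t)\le\tau\}.
\]
Each OFF-phase empties the buffer with a probability bounded away from zero, so $U<\infty$ almost surely on $\{D<\infty\}$. Let $L_{1,2}(\theta_1,\theta_2)$ be the $m\times m$ matrix with entries
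\[
\E_i\big[e^{-\theta_1D-\theta_2U};\ D<\infty,\ \text{the phase at time $D+U$ is }j\big].
\]
Write $(f*g)(y)=\int_0^yf(y-v)g(v)\dd v$. For $s,y\ge0$ define
\begin{align}
G_s(y)&:=\Delta_r^{-1}\big(sI+\Delta_\lambda-\langle e^{-s\zeta}1_{\{B\le y\}}\rangle\big),\qquad H_s(y):=\sum_{n\ge1}G_s^{*n}(y),\label{eq:GH}\\
Z_s(y)&:=I+\Big(yI+\int_0^y(y-v)H_s(v)\dd v\Big)G_s(\infty),\label{eq:Z}\\
\Gamma(y)&:=\Delta_r^{-1}\big\langle e^{-\theta_1\kappa(y)-\theta_2(\zeta-\kappa(y))}\,1_{\{B>y\}}\,Z_{\theta_2}(K-\tau+y-B)\big\rangle,\label{eq:Gamma}
\end{align}
where $Z_s(y):=I$ for $y<0$. In the maximal row sum norm,
\begin{equation}\label{eq:bound}
\|G_s^{*n}(y)\|\le C_s\frac{(C_sy)^{n-1}}{(n-1)!},\qquad C_s:=\max_i\frac{|s|+2\lambda_i}{r_i},
\end{equation}
so the series for $H_s$ converges uniformly on bounded sets.

\begin{theorem}\label{th:DU}
Assume Markovian OFF-times and arbitrary ON-periods. Let $\theta_1>0$ and $\theta_2\ge0$; the value $\theta_1=0$ is allowed if $D<\infty$ almost surely from every phase. Then $H_{\theta_1}(\tau)$ and $Z_{\theta_2}(K-\tau)$ are invertible, and
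\begin{equation}\label{eq:DU}
L_{1,2}(\theta_1,\theta_2)=H_{\theta_1}(\tau)^{-1}\Big(\Gamma(\tau)+\int_0^\tau H_{\theta_1}(\tau-y)\Gamma(y)\dd y\Big)Z_{\theta_2}(K-\tau)^{-1}.
\end{equation}
For $q>0$, $\theta\ge0$ and $p=q+\theta$, the vector with entries $\int_0^\infty e^{-qt}\,\E_ie^{-\theta\alpha(t)}\dd t$ equals
\begin{equation}\label{eq:double}
\big(I-L_{1,2}(p,q)\big)^{-1}\Big[\frac{I-L_{1,2}(p,0)}{p}+\frac{L_{1,2}(p,0)-L_{1,2}(p,q)}{q}\Big]\mathbf 1 .
\end{equation}
\end{theorem}

The function $\Gamma$ describes the ON-period that straddles level $\tau$, which is what makes $D$ and $U$ dependent. In the model of \cite{SBM} we have $m=1$ and $D<\infty$. There \eqref{eq:DU} is a scalar formula, valid for all $\theta_1,\theta_2\ge0$ and for any number of ON-phases.

\begin{proof}
We solve one integral equation, and then apply it above and below $\tau$.

$\circ$ \emph{The integral equation.} Let $s,\ell\ge0$, and let $f,g$ be bounded measurable functions on $[0,\ell]$ whose values are matrices with $m$ rows. Define, at every point of $[0,\ell]$,
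\[
h(y):=\langle e^{-s\zeta}1_{\{B\le y\}}\,g(y-B)\rangle+\Delta_rf(y),\qquad \dot g(y):=\Delta_r^{-1}\big((sI+\Delta_\lambda)g(y)-h(y)\big).
\]
Consider the following equations for the rows of $g$, with $0\le y\le\ell$:
\begin{equation}\label{eq:first}
g_i(y)=\int_y^\ell\frac1{r_i}e^{-(s+\lambda_i)(v-y)/r_i}\,h_i(v)\dd v+e^{-(s+\lambda_i)(\ell-y)/r_i}\,g_i(\ell).
\end{equation}
By variation of constants they are equivalent to $g(y)=g(0)+\int_0^y\dot g(v)\dd v$.

Whenever $g(y)=g(0)+\int_0^y\eta(v)\dd v$ with $\eta$ bounded, Fubini's theorem gives $\dot g=G_s\,g(0)+G_s*\eta-f$ everywhere. So $\eta=\dot g$ is a Volterra equation for $\eta$. By \eqref{eq:bound} it has a unique bounded solution, obtained by iteration. Therefore \eqref{eq:first} holds if and only if
\begin{equation}\label{eq:sol}
g(y)=g(0)+\int_0^y\eta(v)\dd v\quad\text{with}\quad \eta=H_s\,g(0)-f-H_s*f,
\end{equation}
and in that case $\dot g=\eta$ at every point of $[0,\ell]$.

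$\circ$ \emph{Above $\tau$.} Take $s=\theta_2$ and $\ell=K-\tau$. Let $g(y)$ be the matrix transform of the passage time from $K-y$ down to $\tau$, indexed by the initial and final OFF-phases. An ON-period that starts at level $K-y$ ends at $K-(y-B)^+$. Conditioning on the first ON-period therefore gives \eqref{eq:first} with
\[
f(y)=\Delta_r^{-1}\langle e^{-s\zeta}1_{\{B>y\}}\rangle\,g(0)=\big(G_s(y)-G_s(\infty)\big)g(0).
\]
Since $G_s+H_s*G_s=H_s$, formula \eqref{eq:sol} gives $\eta(y)=\big(I+\int_0^yH_s(v)\dd v\big)G_s(\infty)g(0)$, that is, $g(y)=Z_s(y)g(0)$. But $g(K-\tau)=I$. Hence $Z_{\theta_2}(K-\tau)$ is invertible and
\begin{equation}\label{eq:down}
g(y)=Z_{\theta_2}(y)\,Z_{\theta_2}(K-\tau)^{-1}.
\end{equation}

$\circ$ \emph{Below $\tau$.} Now take $s=\theta_1$ and $\ell=\tau$. Let $g(y)$ be the joint transform of $(D,U)$ for initial level $\tau-y$, so that $g(0)=L_{1,2}(\theta_1,\theta_2)$.

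An ON-period that starts at $\tau-y$ crosses $\tau$ exactly when $B>y$. It then contributes $\kappa(y)$ to $D$ and $\zeta-\kappa(y)$ to $U$, and it ends at distance $(K-\tau+y-B)^+$ from $K$. Conditioning on the first ON-period and using \eqref{eq:down}, we obtain \eqref{eq:first} with $f(y)=\Gamma(y)Z_{\theta_2}(K-\tau)^{-1}$.

An empty buffer stays empty until the next ON-period. Thus $(s+\lambda_i)g_i(\tau)=h_i(\tau)$, which says that $\dot g(\tau)=0$. By \eqref{eq:sol},
\[
H_{\theta_1}(\tau)\,g(0)=f(\tau)+(H_{\theta_1}*f)(\tau).
\]
This is \eqref{eq:DU}, provided that $H_{\theta_1}(\tau)$ is invertible.

$\circ$ \emph{Invertibility.} Suppose that $H_{\theta_1}(\tau)\xi=0$ for a column vector $\xi$, and put $g(y)=\xi+\int_0^yH_{\theta_1}(v)\xi\dd v$. By the first step, $g$ satisfies \eqref{eq:first} with $s=\theta_1$, $\ell=\tau$ and $f=0$, and $\dot g(\tau)=0$. Let $\sigma_n$ be the end of the $n$-th ON-period and $j_n$ the phase that follows it. The two relations say that, for initial level $\tau-y$,
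\[
g_i(y)=\E_i\big[e^{-\theta_1\sigma_1}g_{j_1}(\tau-Q(\sigma_1));\ \sigma_1<D\big].
\]
Iterating from $y=0$ gives $|\xi_i|\le\|g\|_\infty\,\E_i[e^{-\theta_1\sigma_n};\sigma_n<D]$. Since $\sigma_n\to\infty$, the right side tends to zero under either hypothesis on $\theta_1$. So $\xi=0$.

$\circ$ \emph{The double transform.} We argue as in \cite[Thm.~3.1]{Star}. The integral of $e^{-qt-\theta\alpha(t)}$ over $[0,D+U]$ is $(1-e^{-pD})/p+e^{-pD}(1-e^{-qU})/q$. At time $D+U$ the process restarts at level $\tau$ in an OFF-phase. Because $D>0$, all row sums of $L_{1,2}(p,q)$ are less than one. Solving the resulting linear equation gives \eqref{eq:double}.
\end{proof}

\subsection{The finite buffer queue with L\'evy input}

We turn to L\'evy input, possibly modulated by a finite irreducible chain with generator $\Q$ and stationary law $\pi$. The paths may have unbounded variation, so there need be no alternating periods $D$ and $U$. Throughout, $Q(0)=\tau$, and we use Theorem~\ref{th:dual} with $d=1$ and $\tau_1=\tau$. With $\Phi:=\Phi(\tau,-1)$ and $M:=M(\tau,\tau)$, equation \eqref{eq:linear} reads
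\begin{equation}\label{eq:one}
(I-\theta M)\,\Phi=R_{q+\theta}.
\end{equation}

For a matrix $C$ put $C^*:={\rm diag}(\pi)^{-1}C^{\rm T}{\rm diag}(\pi)$. Let $(\hat X,\hat J)$ be the time-reversed input, that is, the c\`adl\`ag version of $(X(-t,0),J(-t))_{t\ge0}$ in stationarity. It is Markov additive, and its generator and matrix exponent are obtained from those of $(X,J)$ by applying $*$ \cite[Ch.~XI]{Asm}. In the L\'evy case $\hat X$ is a copy of $X$. Put
\[
T_0:=\inf\{t:\tau-\hat X(t)<0\},\qquad T_K:=\inf\Big\{t:\sup_{u\le t}\big(\tau-\hat X(u)\big)\ge K\Big\},\qquad T:=T_0\wedge T_K .
\]
By quasi-left-continuity, $T$ is almost surely the exit time of $\tau-\hat X$ from $[0,K)$. Let $\hat Y(t):=\tau-\hat X(t)$ for $t<T$. For $t\ge T$, let $\hat Y(t):=-\infty$ if $T_0<T_K$, and $\hat Y(t):=+\infty$ otherwise. The \emph{dual occupation time} is
\[
\hat\alpha(t):=\int_0^t1_{\{\hat Y(u)<\tau\}}\dd u=\int_0^{t\wedge T}1_{\{\hat X(u)>0\}}\dd u+(t-T)^+\,1_{\{T_0<T_K\}}.
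\]
We have $\hat Y(t)=Y_{0,\tau}(-t)$ at every continuity point $t\ne T_0$ of $\hat X$, hence for all but countably many $t$. So \eqref{eq:rev} gives
\begin{equation}\label{eq:Mhat}
M=\hat M_-^*,\qquad (\hat M_-)_{ij}:=\E_i\int_0^\infty e^{-qt-\theta\hat\alpha(t)}\,1_{\{\hat Y(t)<\tau,\ \hat J(t)=j\}}\dd t,
\end{equation}
where $\E_i$ now conditions on $\hat J(0)=i$.

\begin{theorem}\label{th:levy}
Let $X$ be any L\'evy process and $Q(0)=\tau\in[0,K)$. Take $\alpha(\cdot)$, $\hat\alpha(\cdot)$ and two exponential times $e_q,e_q'$ with parameter $q>0$ to be mutually independent. Then
\begin{equation}\label{eq:WH}
\alpha(e_q)+\hat\alpha(e_q')\overset{\rm d}{=}e_q .
\end{equation}
Moreover, if $\sigma$ is independent and uniform on $[0,t]$, then $\alpha(\sigma)+\hat\alpha(t-\sigma)$ is uniform on $[0,t]$.
\end{theorem}

Without barriers, \eqref{eq:WH} is the temporal Wiener--Hopf factorization combined with Sparre Andersen's identity. The theorem says that it survives when one factor is reflected at two barriers and the other is absorbed. Each factor determines the other, so the reflected problem and the stopped problem are equivalent.

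\begin{proof}
By \eqref{eq:Mhat} and integration by parts,
\[
\theta M=\E\int_0^\infty e^{-qt}\dd\big(1-e^{-\theta\hat\alpha(t)}\big)=1-\E e^{-\theta\hat\alpha(e_q')}.
\]
Since $q\Phi=\E e^{-\theta\alpha(e_q)}$, equation \eqref{eq:one} becomes $\E e^{-\theta\alpha(e_q)}\,\E e^{-\theta\hat\alpha(e_q')}=q/(q+\theta)$. This proves \eqref{eq:WH}. Divide by $q^2$ and invert the Laplace transform in $q$ to get
\[
\int_0^t\E e^{-\theta\alpha(v)}\,\E e^{-\theta\hat\alpha(t-v)}\dd v=\int_0^te^{-\theta v}\dd v .
\]
Both sides are continuous, so this holds for every $t$, and the second assertion follows.
\end{proof}

The stopped input also determines the exact large-time behavior. For $\theta>0$ put
\[
\rho(t):=\theta\,\E\big[e^{-\theta\hat\alpha(t)};\hat Y(t)<\tau\big],\qquad \psi(s):=\int_0^\infty e^{-st}\rho(t)\dd t .
\]

\begin{corollary}
Let $X$ be a L\'evy process that is not nonincreasing, let $Q(0)=\tau\in[0,K)$, and let $\theta>0$. The equation $\psi(\Lambda)=1$ has a unique real solution. It lies in $(-\theta,0]$, and
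\[
\lim_{t\to\infty}e^{-\Lambda t}\,\E e^{-\theta\alpha(t)}=\Big((\Lambda+\theta)\int_0^\infty te^{-\Lambda t}\rho(t)\dd t\Big)^{-1}\in(0,\infty).
\]
\end{corollary}

\begin{proof}
Let $\phi_x(t)$ denote $\E e^{-\theta\alpha(t)}$ for $Q(0)=x$. It is nondecreasing in $x$ and nonincreasing in $t$. By the Markov property, $\phi_0$ is supermultiplicative and $\phi_K$ is submultiplicative.

Choose $t_0$ with $\varepsilon:=\Pb(X(t_0)>K)>0$. On this event $\bar L(t_0)>0$, so an initially empty buffer is full at some time in $[0,t_0]$. The strong Markov property gives $\phi_0(t)\ge\varepsilon e^{-\theta t_0}\phi_K(t)$. By Fekete's lemma there is thus one number $\Lambda\in[-\theta,0]$ with $\phi_0(t)\le e^{\Lambda t}\le\phi_K(t)$. It follows that $e^{-\Lambda t}\phi_\tau(t)$ is bounded away from $0$ and $\infty$.

Taking expectations in \eqref{eq:path} gives $\phi_\tau=\sum_{n\ge0}\rho^{*n}*e^{-\theta\,\cdot}$. Hence, for $s>-\theta$,
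\begin{equation}\label{eq:geo}
\int_0^\infty e^{-st}\phi_\tau(t)\dd t=\frac1{s+\theta}\sum_{n\ge0}\psi(s)^n .
\end{equation}
By right-continuity, a buffer that becomes full spends a positive time above $\tau$. So \eqref{eq:LS} with $x=0$ gives $\Pb(T_0<T_K)>0$. Since $\rho(t)\ge\theta e^{-\theta t}\,\Pb(T_0\le t,\,T_0<T_K)$, we have $\psi(s)\to\infty$ as $s\downarrow-\theta$. Thus \eqref{eq:geo} is infinite for some $s>-\theta$, and $\Lambda>-\theta$.

Now \eqref{eq:geo} shows that $(1-\psi(s))/(s-\Lambda)$ stays between two positive constants as $s\downarrow\Lambda$. By monotone convergence, $e^{-\Lambda t}\rho(t)$ is a probability density with finite mean. The root is unique because $\psi$ is strictly decreasing where it is finite. The key renewal theorem \cite[Ch.~V]{Asm}, applied to this density and the directly Riemann integrable function $e^{-(\Lambda+\theta)t}$, gives the limit.
\end{proof}

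When there are no negative jumps, the dual factor can be computed. Let $W_s$ be the scale matrices of $(-X,J)$, and put
\[
V:=W_q(K)+\theta\int_0^\tau W_{q+\theta}(y)\,W_q(K-y)\dd y .
\]

\begin{theorem}\label{th:map}
Let $J$ be finite and irreducible. Suppose that $X$ has no negative jumps and is not nondecreasing in any state. Let $Q(0)=\tau\in(0,K)$ and $q,\theta>0$. Then $V$ is invertible, and the matrix $\Phi$ with entries $\int_0^\infty e^{-qt}\,\E_i[e^{-\theta\alpha(t)};J(t)=j]\dd t$ equals
\begin{equation}\label{eq:map}
\Phi=\bigg[qI-\Q+\theta\Big(I+(qI-\Q)\int_0^{K-\tau}W_q(y)\dd y\Big)V^{-1}\,W_{q+\theta}(\tau)\bigg]^{-1}.
\end{equation}
\end{theorem}

With a single background state, \eqref{eq:map} becomes
\[
\E e^{-\theta\alpha(e_q)}=\frac{qV}{qV+\theta\,W_{q+\theta}(\tau)\big(1+q\int_0^{K-\tau}W_q(y)\dd y\big)} .
\]
This covers the finite buffer M/G/1 queue with any service time distribution, with or without an added Brownian motion. It is the finite buffer counterpart of \cite[Thm.~3.4]{Star}.

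\begin{proof}
Put $p=q+\theta$. Define $\hat M_+$ like $\hat M_-$ in \eqref{eq:Mhat}, but with $\hat Y(t)\ge\tau$ in the indicator.

$\circ$ Dynkin's formula for the chain $\hat J$, with the discount factor $e^{-qt-\theta\hat\alpha(t)}$, gives
\[
\hat M_-(pI-\Q^*)+\hat M_+(qI-\Q^*)=I .
\]
The operation $*$ reverses products, so $(pI-\Q)M=I-(qI-\Q)\hat M_+^*$. Multiplying \eqref{eq:one} on the left by $pI-\Q=R_p^{-1}$, we obtain
\begin{equation}\label{eq:inv}
\big[qI-\Q+\theta\,(qI-\Q)\hat M_+^*\big]\,\Phi=I .
\end{equation}

$\circ$ The process $S=\tau-\hat X$ has no positive jumps, and its scale matrices are $W_s^*$. Apply \eqref{eq:omega} to it with $\omega(y)=q+\theta1_{\{y<\tau\}}$. The choice $s=p$ gives $\W(x,0)=W_p(x)^*$ for $x\le\tau$. The choice $s=q$ then gives $\W(K,0)=V^*$, and $\W(K,y)=W_q(K-y)^*$ for $y>\tau$. In particular $V$ is invertible. Also $\W(\tau,y)=0$ for $y>\tau$.

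The matrix $\hat M_+$ has two contributions: the time spent in $[\tau,K)$ before $T$, and all time after an exit at $K$. By \eqref{eq:exit},
\[
\hat M_+=W_p(\tau)^*\,(V^*)^{-1}\Big(\int_0^{K-\tau}W_q(y)^*\dd y+(qI-\Q^*)^{-1}\Big).
\]
Applying $*$ and substituting in \eqref{eq:inv} proves \eqref{eq:map}.
\end{proof}

\section{Numerical Computation}\label{sec:num}

We close by describing how the formulas can be evaluated; no numerical experiments are reported. The proof of Theorem~\ref{th:DU} is unchanged for complex arguments with ${\rm Re}\,\theta_1>0$ and ${\rm Re}\,\theta_2\ge0$, as needed for Laplace inversion.

\paragraph{Algorithm:} \textbf{Input:} a source with Markovian OFF-times, and $0\le s\le t$. \textbf{Output:} an approximation of $\Pb_i(\alpha(t)\le s)$ for $Q(0)=\tau$.
\begin{itemize}
\item[(1)] Compute $H_{\theta_1}$ on $[0,\tau]$ and $H_{\theta_2}$ on $[0,K-\tau]$ from \eqref{eq:GH}.
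\item[(2)] Compute $Z_{\theta_2}$ and $\Gamma$ from \eqref{eq:Z} and \eqref{eq:Gamma}, and then $L_{1,2}$ from \eqref{eq:DU}.
\item[(3)] Form the double transform \eqref{eq:double}.
\item[(4)] Invert it numerically, for instance by the methods of \cite{AW}.
\end{itemize}
By \eqref{eq:bound}, truncating the series for $H_{\theta_j}$ after $N$ terms leaves an error of at most $Ce^{CK}(CK)^N/N!$ in that function, where $C=C_{\theta_j}$. This bound does not depend on the ON-time distribution, so it applies equally to deterministic and to heavy-tailed ON-times.

For L\'evy input with jumps in both directions and $Q(0)=\tau$, Theorem~\ref{th:levy} gives $\E e^{-\theta\alpha(e_q)}=q/\big((q+\theta)\,\E\,\Theta\big)$, where
\[
\Theta:=q\int_0^Te^{-qt-\theta\hat\alpha(t)}\dd t+e^{-qT-\theta\hat\alpha(T)}\Big(1-\frac{\theta}{q+\theta}1_{\{T_0<T_K\}}\Big).
\]
For $q,\theta>0$ this variable lies in $[q/(q+\theta),1]$. Sampling it requires the free input only up to its exit time $T$, however long the mean horizon $1/q$ is.

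\end{document}
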